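\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\hgt}{ht}

\title{Exact Growth Terms of Finite-Horizon Stochastic Games\\
in Polynomial Time for a Constant Number of Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
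Given a zero-sum stochastic game with rational data, we compute a closed formula that stays within a bounded distance of the total value of the $n$-round game, for all $n$ at once. The formula is a finite sum of rational powers of $n,\log n,\log\log n,\dots$, and its algebraic coefficients are found exactly. For a constant number $N$ of positions, the running time and the bit length of the error bound are polynomial. For every $N$, with $m$ actions per position, the denominators of the exponents and the degree of the coefficient field are at most $m^{10N^3}$.
\end{abstract}

\section{Introduction}

A finite \emph{stochastic game} \cite{Shapley} has positions $1,\dots,N$. In position $k$ the two players pick actions $i$ and $j$ at the same time. Player I then collects $a^k_{ij}$ from Player II, and play moves to position $l$ with probability $p^{kl}_{ij}$. We assume $\sum_l p^{kl}_{ij}=1$. Games that may stop, such as those of Shapley and Everett, take this form after one absorbing position is added.

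Let $V_n\in\RR^N$ be the value vector of the game that lasts $n$ rounds and pays the sum of the rewards. The sequence $V_n$ is what value iteration computes. The averages $V_n/n$ converge to the value $g$ of the undiscounted game \cite{BK1,MN}. Hansen, Kouck\'y, Lauritzen, Miltersen and Tsigaridas \cite{HKLMT} showed how to find $g$ exactly in polynomial time when $N$ is constant.

The vector $g$ is only the first coefficient in the growth of $V_n$. The difference $V_n-ng$ can grow like a fractional power of $n$, or like $\log n$. In particular, when $g^k=0$, knowing $g$ does not tell us whether a player who starts in position $k$ can win an unbounded amount in a long game. This paper is about computing all the unbounded terms.

\subsubsection*{Our Results}

A \emph{profile} is a finite sum $\psi(s)=\sum_\alpha c_\alpha s^\alpha$, where the exponents are rationals in $(0,1]$ and the vectors $c_\alpha\in\RR^N$ have algebraic entries. Put
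\[
\ell_0(t)=t,\qquad \ell_{j+1}(t)=\log(1+\ell_j(t)).
\]
Throughout, $\norm{\cdot}$ is the maximum norm.

\begin{theorem}\label{thm:main}
Fix $N$. There is a polynomial time algorithm that, given a stochastic game with $N$ positions and rational data, outputs profiles $\psi_0,\dots,\psi_{N-1}$, with coefficients in isolating interval representation, and an integer $C$ in binary, such that
\[
\Bigl\lVert V_n-\sum_{j=0}^{N-1}\psi_j(\ell_j(n))\Bigr\rVert\le C\qquad\text{for all } n\ge0 .
\]
Moreover, each player has a strategy that guarantees the total value up to $C$ for every horizon. It depends only on the position and the number $n$ of remaining rounds, and its mixed actions can be computed in time polynomial in the input length and $\log n$.
\end{theorem}

The profiles are unique, because the functions $\ell_j^\alpha$ are unbounded and have distinct rates of growth. The linear coefficient of $\psi_0$ is $g$, so the theorem contains the exact computation of undiscounted values in \cite{HKLMT}. By reading off a leading term, we can also decide in polynomial time, for constant $N$, whether $V_n^k$ is bounded, tends to $+\infty$, or tends to $-\infty$. The same holds for $V_n^k-ng^k$ and $V^k_n-V^l_n$.

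The algorithm does not determine the bounded remainder. The bound $C$ may be exponential in the input length, which is unavoidable even for Markov chains. The exponent of the running time depends on $N$ through constants from quantifier elimination, which we leave unspecified. For the exponents and the algebraic degree we have explicit bounds, valid for every $N$.

\begin{theorem}\label{thm:degree}
Consider a game with rational data, $N$ positions, and at most $m$ actions for Player I in each position. The exponents of $\psi_0,\dots,\psi_{N-1}$ have a common denominator at most $m^{10N^3}$, and their coefficients generate a number field of degree at most $m^{10N^3}$. For $\psi_0$ alone, both bounds can be replaced by $m^{10N^2}$.
\end{theorem}

The degree can be as large as $m^{N-3}$, so the size of the output forces some restriction on $N$ in Theorem~\ref{thm:main}. We also show that all $N-1$ nested logarithms can occur.

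The closest earlier result is due to Bewley and Kohlberg \cite{BK2}. They proved that a series in a fractional power of $n$ approximates $V_n$ up to $O(\log n)$; its unbounded part is our $\psi_0$. They also found a game with a logarithmic term, see \cite{Renault}. We know of no earlier polynomial bound, for constant $N$, on the size of $\psi_0$ or on the time needed to find it. For turn-based games, Kohlberg's theorem \cite{Kohlberg} gives $V_n=ng+O(1)$. Bolte, Gaubert and Vigeral \cite{BGV} obtain polynomial rates of convergence of $V_n/n$ in a much wider class of games.

On the algorithmic side, Attia and Oliu-Barton \cite{AOB,OB} greatly improved the dependence on $N$ in \cite{HKLMT}. Asadi, Chatterjee, Ibsen-Jensen and Totzke \cite{ACIT} recently approximated $g$ in polynomial time for unrestricted $N$. These algorithms concern discounted values and their limit. A finite horizon given in binary behaves differently: computing optimal actions is then EXPTIME-complete already for one player, if the number of positions is unrestricted \cite{Balaji}.

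Our algorithm finds one term at a time by solving discounted games. The difficulty is to bound the size of the result. One step can raise denominators, degrees and bitsizes to a constant power, and the number of steps is not constant. We show that such a loss need only be charged $N+1$ times per profile. In the remaining steps the partial sums move along a smooth piece of a fixed semialgebraic set, where the new terms obey a recursion that is linear in the unknown. Theorem~\ref{thm:degree} has a separate proof, which counts the conjugates of a profile by a rank argument.

Several ingredients come from elsewhere. As in \cite{HKLMT}, quantifier elimination is used only in the analysis, and exact numbers are recovered from approximations. Resolvents are standard in the theory of nonlinear semigroups \cite{CL} and were applied to games in \cite{Vigeral}. The term-by-term construction is in the spirit of \cite{BK2} and of Newton polygon methods for differential equations \cite{GS}. Decompositions into graphs of bounded slope go back to Kurdyka \cite{Kurdyka}. The rank argument uses the multilinear determinants of \cite{AOB} and is modelled on biorthogonality in multiparameter eigenvalue problems \cite{Atkinson}. Expansions in iterated logarithms also occur for gradient descent \cite{Soudry}.

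\subsubsection*{Structure of the paper}

Section~\ref{sec:pre} fixes notation and tools. Section~\ref{sec:alg} gives the algorithm and proves Theorem~\ref{thm:main}, assuming the size bound for profiles. That bound is proved in Section~\ref{sec:size}. Section~\ref{sec:degree} proves Theorem~\ref{thm:degree}, and Section~\ref{sec:low} gives the lower bounds.

\section{Preliminaries}\label{sec:pre}

\subsubsection*{Value iteration}

For $v\in\RR^N$, let $A^k(v)$ be the matrix with entries $a^k_{ij}+\sum_l p^{kl}_{ij}v_l$, and put $T(v)_k=\val A^k(v)$. Then $V_0=0$ and $V_{n+1}=T(V_n)$. The map $T$ is monotone and nonexpansive, and it commutes with adding a multiple of the all-ones vector $\mathbf 1$ \cite{Shapley}. Hence every sequence $x(n)$ satisfies
\begin{equation}\label{eq:shadow}
\norm{V_n-x(n)}\le\norm{x(0)}+\sum_{i<n}\norm{T(x(i))-x(i+1)} .
\end{equation}

\subsubsection*{Sizes of semialgebraic objects}

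All ambient dimensions below are bounded in terms of $N$. For $\Delta\ge2$, we write $\poly(\Delta)$ for $\Delta^{O(1)}$, with a constant that depends only on $N$. The input length is $L$.

A semialgebraic set has \emph{size at most $\Delta$} if it is a Boolean combination of sign conditions on integer polynomials of degree and coefficient bitsize at most $\Delta$. The number of polynomials is not restricted, but there are only $2^{\poly(\Delta)}$ of them. The size of a function is that of its graph, and the size of a number is that of its singleton. We use three standard facts.

\begin{enumerate}[(F1)]
\item A set defined from sets of size at most $\Delta$ by a formula with a bounded number of variables and quantifiers has size $\poly(\Delta)$. Indeed, the degree and bitsize bounds of quantifier elimination do not depend on the number of polynomials \cite[Theorem 14.16]{BPR}.
\item The map $T$ has size $\poly(L)$. This follows by describing the basic feasible solutions of the matrix games with Cramer's rule \cite[Sections 2 and 4]{HKLMT}.
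\item A real algebraic number has size $\poly(\Delta)$ if and only if its degree and its absolute logarithmic height $\hgt$ are $\poly(\Delta)$. We have $\hgt(1/\gamma)=\hgt(\gamma)$, and for a nonzero integer polynomial $P$ in any number of variables,
\[
\hgt(P(\gamma_1,\dots,\gamma_r))\le\log\norm{P}_1+\deg P\cdot\sum_i\hgt(\gamma_i).
\]
In a bounded number of variables, integer factors of a polynomial of degree and bitsize at most $\Delta$ have bitsize $\poly(\Delta)$. See \cite[Chapter 1]{BG}.
\end{enumerate}

A profile has size at most $\Delta$ if $\Delta$ bounds a common denominator $q$ of its exponents, the degree of the field generated by all its coefficients, and their heights. In that case some combination $\theta$ of the coefficients, with integer weights at most $\poly(\Delta)$, generates the field. Each coefficient is a rational polynomial in $\theta$ of bitsize $\poly(\Delta)$: solve the Vandermonde system of the conjugates by Cramer's rule and apply (F3). Quantifying over $\theta$ and $s^{1/q}$ shows that $\psi$ and $\psi'$ have size $\poly(\Delta)$ as functions.

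\begin{lemma}\label{lem:lead}
Let $f$ be a real semialgebraic function defined for all large $s$.
\begin{enumerate}[(a)]
\item Suppose that $f$ is not eventually zero and that eventually $P(s,f(s))=0$, where $P\ne0$ is an integer polynomial of degree and bitsize at most $\Delta$. Then $f(s)\sim cs^\alpha$, where $\alpha$ is a fraction with numerator and denominator bounded by $\Delta$, and $c\neq0$ has size $\poly(\Delta)$.
\item Suppose that $f$ has size at most $\Delta$. There are $S=2^{\poly(\Delta)}$ and $\delta=1/\poly(\Delta)$ such that either $f(s)=0$ for all $s\ge S$, or (a) applies and $|f(s)/(cs^\alpha)-1|\le s^{-\delta}$ for all $s\ge S$.
\item Suppose also that $\Delta$ is given and that $f(2^b)$ can be approximated within $2^{-p}$ in time $\poly(\Delta+b+p)$. Then in time $\poly(\Delta)$ one can decide which case of (b) holds, and find $\alpha$ and $c$ exactly.
\end{enumerate}
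\end{lemma}

\begin{proof}
(a) The function has a Puiseux expansion at infinity. The terms of highest order in $P(s,cs^\alpha)$ must cancel. Thus $\alpha$ is a slope of the Newton polygon, and $c$ is a root of a nonzero polynomial whose nonzero coefficients are among those of $P$.

(b) A graph has empty interior, so one of its nonzero defining polynomials eventually vanishes on it. If $f$ is not eventually zero, then $f/(cs^\alpha)-1$ has size $\poly(\Delta)$ and tends to zero. By (a), the stated inequality holds eventually for some $\delta=1/\poly(\Delta)$. The set where it holds has size $\poly(\Delta)$, so Cauchy's root bound gives $S$. If $f$ is eventually zero, apply the root bound to $\{f=0\}$.

(c) In the nonzero case, $b^{-1}\log_2|f(2^b)|$ is within $\poly(\Delta)/b$ of $\alpha$ once $2^b\ge S$. So polynomial values of $b$ and $p$ distinguish the two cases and determine $\alpha$. By (b) we can then approximate $c$ to any polynomial number of bits. The algorithm of Kannan, Lenstra and Lov\'asz \cite{KLL} recovers its minimal polynomial in polynomial time from such an approximation and the bounds in (a).
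\end{proof}

After adjusting $S$ and $\delta$, part (b) also gives $|f(s)|\le s^{-\delta}$ for $s\ge S$ when $f\to0$, and $f(s)>s^\delta$ for $s\ge S$ when $f\to+\infty$.

\subsubsection*{Generators and resolvents}

A set $\cA\subseteq\RR^N\times\RR^N$ is a \emph{generator} (an $m$-dissipative operator) if for every $h>0$ the map $(x,a)\mapsto x-ha$ is a bijection $\cA\to\RR^N$, and
\begin{equation}\label{eq:diss}
\norm{x-x'}\le\norm{x-x'-h(a-a')}\qquad\text{for all }(x,a),(x',a')\in\cA .
\end{equation}
Its \emph{resolvent} is the nonexpansive map $J_h\colon x-ha\mapsto x$. A generator is closed, since it equals $\{(J_1z,J_1z-z):z\in\RR^N\}$. For $(x,a)\in\cA$, inequality \eqref{eq:diss} gives
\begin{equation}\label{eq:basic}
\norm{J_h(0)}\le2\norm{x}+h\norm{a},\qquad \norm{J_{h'}(x-ha)-x}\le|h'-h|\,\norm{a}.
\end{equation}
In particular, $J_h(z)$ is continuous in $(h,z)$. A \emph{zero} of $\cA$ is a point $y$ with $(y,0)\in\cA$.

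We call a generator \emph{accessible} if it has size $\poly(L)$ and, for rational $h$ and $z$, the vector $J_h(z)$ can be approximated within $2^{-p}$ in time polynomial in $L$, $p$ and the bitsizes of $h$ and $z$.

\begin{lemma}\label{lem:start}
The set $\cA_0=\{(x,T(x)-x):x\in\RR^N\}$ is an accessible generator.
\end{lemma}

\begin{proof}
The equation $x-h(T(x)-x)=z$ reads $x=(z+hT(x))/(1+h)$. This is the fixed point equation of a Shapley game with stop probability $1/(1+h)$ and rewards $(z_k+ha^k_{ij})/(1+h)$. It has a unique solution, which is nonexpansive in $z$ because $T$ is nonexpansive. For constant $N$, the solution can be computed in polynomial time by the main theorem of \cite{HKLMT}. The size bound is (F2).
\end{proof}

\section{Algorithms}\label{sec:alg}

We seek a curve $(x(t),a(t))\in\cA_0$ with $a\approx x'$. One profile solves this problem up to an error $O(1/t)$. What remains is a problem of the same kind in logarithmic time.

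\subsubsection*{Computing one profile}

For a semialgebraic generator $\cA$, a profile $\psi$ and $s>0$, put
\[
\cA[\psi,s]=\bigl\{\bigl(x-\psi(s),\,s(a-\psi'(s))\bigr):(x,a)\in\cA\bigr\}.
\]
This is a generator, with resolvents
\begin{equation}\label{eq:frame}
J_h[\psi,s](z)=J_{hs}\bigl(z+\psi(s)-hs\psi'(s)\bigr)-\psi(s).
\end{equation}

\begin{algorithm}
\caption{Profile($\cA$)}\label{alg:profile}
$\psi\leftarrow0$\;
\While{$J_1[\psi,s](0)$ is unbounded as $s\to\infty$}{
 $\alpha\leftarrow$ the leading exponent of $\norm{J_1[\psi,s](0)}$\;
 $c\leftarrow\lim_{s\to\infty}s^{-\alpha}J_{1/\alpha}[\psi,s](0)$\;
 $\psi\leftarrow\psi+cs^\alpha$\;
}
\Return $\psi$\;
\end{algorithm}

\begin{lemma}\label{lem:step}
In each iteration of Algorithm~\ref{alg:profile}, the limit $c$ exists and is nonzero, and $\cA[\psi+cs^\alpha,s]$ contains a point of norm $o(s^\alpha)$. The exponents lie in $(0,1]$ and strictly decrease. If $\cA$ and $\psi$ have size at most $\Delta$, then $\psi+cs^\alpha$ has size $\poly(\Delta)$.
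\end{lemma}

\begin{proof}
Let $u=J_1[\psi,s](0)$ and $y=J_{1/\alpha}[\psi,s](0)$. The points $(u,u)$ and $(y,\alpha y)$ lie in $\cA[\psi,s]$. By \eqref{eq:basic}, $\norm y\le(2+1/\alpha)\norm u$ and $\norm u\le(2+\alpha)\norm y$. Since $y$ is semialgebraic, $y=cs^\alpha+o(s^\alpha)$ with $c\ne0$.

Adding $cs^\alpha$ to $\psi$ translates $\cA[\psi,s]$ by $-(c,\alpha c)s^\alpha$, which moves $(y,\alpha y)$ to a point of norm $o(s^\alpha)$. By \eqref{eq:basic}, the next exponent is smaller than $\alpha$. The first exponent is at most $1$, because $\cA[0,s]$ contains $(x,sa)$ for any fixed $(x,a)\in\cA$. The size bound follows from (F1) and Lemma~\ref{lem:lead}.
\end{proof}

Iterating the size bound of Lemma~\ref{lem:step} does not give a polynomial bound. The following statement, proved in Section~\ref{sec:size}, replaces it.

\begin{proposition}\label{prop:size}
If $\cA$ has size at most $\Delta$, then all profiles formed by Algorithm~\ref{alg:profile} have size $\poly(\Delta)$, with one bound for all iterations. In particular, the algorithm stops after $\poly(\Delta)$ iterations.
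\end{proposition}

For accessible $\cA$, Algorithm~\ref{alg:profile} therefore runs in polynomial time. The functions in its loop have size $\poly(L)$ and can be approximated through \eqref{eq:frame}, so Lemma~\ref{lem:lead}(c) applies to their coordinates.

\subsubsection*{Passing to logarithmic time}

Let $\psi=\mathrm{Profile}(\cA)$. The sets $\cA[\psi,s]$ contain points that stay bounded as $s\to\infty$. Hence $J_h[\psi,s](z)$ is bounded and, being semialgebraic in $s$, converges to a limit $J^+_h(z)$. The convergence is locally uniform in $z$ because the maps are nonexpansive.

Let $\cA^+$ be the set of limit points of $\cA[\psi,s]$ as $s\to\infty$. Any $(y,b)\in\cA^+$ satisfies $y=J_h^+(y-hb)$. Conversely, for each $h$ and $z$, the point of $\cA[\psi,s]$ with $y-hb=z$ converges. Thus $\cA^+$ is a generator with resolvents $J_h^+$, and each of its points is the limit of a curve of points of $\cA[\psi,s]$.

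\begin{lemma}\label{lem:limit}
If $\cA$ is accessible, so is $\cA^+$. Moreover, there are $S=2^{\poly(L)}$ and $\delta=1/\poly(L)$ with
\begin{equation}\label{eq:rate}
\norm{J_1[\psi,s](z)-J_1^+(z)}\le s^{-\delta}\qquad\text{whenever } s\ge S\text{ and }\norm z\le s^\delta .
\end{equation}
\end{lemma}

\begin{proof}
The size bound follows from Proposition~\ref{prop:size} and (F1). For rational $h$ and $z$, the function $s\mapsto\norm{J_h[\psi,s](z)-J_h^+(z)}$ has polynomial size and tends to zero. By Lemma~\ref{lem:lead}(b), we can approximate $J_h^+(z)$ by evaluating \eqref{eq:frame} at a number $s$ of polynomial bitsize.

Let $r(s)$ be the supremum of those $r\in(0,s]$ for which the left side of \eqref{eq:rate} is at most $1/r$ on the ball $\norm z\le r$. This function has size $\poly(L)$ and tends to infinity. So $r(s)>s^\delta$ for $s\ge S$, with $S$ and $\delta$ as stated.
\end{proof}

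Let $\lin\cA$ be the space of vectors $w$ with $\cA+\RR w=\cA$. The map $(x,a)\mapsto x-a$ is injective on it, so $\dim\lin\cA\le N$.

\begin{lemma}\label{lem:lin}
Either $\cA^+$ has a zero, or $\dim\lin\cA^+>\dim\lin\cA$. If $\cA$ has a zero, so does $\cA^+$.
\end{lemma}

\begin{proof}
If $(y,0)\in\cA$, then $(y,0)\in\cA[0,s]$ for all $s$. Hence $\psi=0$ and $(y,0)\in\cA^+$. This proves the second assertion.

Let $K=\{u:(u,0)\in\lin\cA\}$, and let $R$ be the projection of $\lin\cA$ to the second factor. Then $\dim K+\dim R=\dim\lin\cA$. Also $K\cap R=0$. Indeed, if $v\in K$ and $(u,v)\in\lin\cA$, then $(u+hv,v)\in\lin\cA$. So \eqref{eq:diss} gives $\norm{u+hv}\le\norm u$ for all $h>0$, and $v=0$.

For $u'\in K$ and $(u,v)\in\lin\cA$, the set $\cA[\psi,s]$ is invariant under translation by $(u'+u/s,v)$. In the limit we get $K\times R\subseteq\lin\cA^+$. It remains to find a zero or one more direction.

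Write $\psi=c_0s+\varphi$, where $c_0$ is the linear coefficient of $\psi$ if that coefficient lies in $K$, and $c_0=0$ otherwise. Since $c_0\in K$,
\[
\cA[\psi,s]=\bigl\{\bigl(x-\varphi(s),\,s(a-c_0-\varphi'(s))\bigr):(x,a)\in\cA\bigr\}.
\]
Suppose that $\varphi=0$. Take points $(y_s,b_s)\in\cA[\psi,s]$ converging to $(y,b)$. Then $(y_s,c_0+b_s/s)\in\cA$, so $(y,c_0)\in\cA$. Hence $(y,0)$ lies in every $\cA[\psi,s]$, and in $\cA^+$.

Otherwise, let $cs^\alpha$ be the leading term of $\varphi$ and put $w=(c,(\alpha-1)c)$. Then $w\notin K\times R$: for $\alpha=1$ we have $c\notin K$, and for $\alpha<1$ we use $K\cap R=0$. Fix $r\in\RR$ and let $\tilde s=s+(r/\alpha)s^{1-\alpha}$. If $(y,b)\in\cA[\psi,\tilde s]$, then
\[
\bigl(y,(s/\tilde s)b\bigr)+\bigl(\varphi(\tilde s)-\varphi(s),\ s(\varphi'(\tilde s)-\varphi'(s))\bigr)\in\cA[\psi,s].
\]
As $s\to\infty$, the ratio $s/\tilde s$ tends to $1$ and the second summand tends to $rw$. So $\cA^++rw\subseteq\cA^+$ for every $r$, which means $w\in\lin\cA^+$.
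\end{proof}

The algorithm of Theorem~\ref{thm:main} starts with $\cA_0$ and sets
\[
\psi_j=\mathrm{Profile}(\cA_j),\qquad\cA_{j+1}=\cA_j^+\qquad(j=0,\dots,N-1).
\]
Each generator is represented only by the procedure that approximates its resolvents. For constant $N$, all of them are accessible, so the total time is polynomial. Since $(\mathbf 1,0)\in\lin\cA_0$, Lemma~\ref{lem:lin} shows that $\cA_N$ has a zero.

\subsubsection*{The error bound}

By \eqref{eq:basic}, the resolvent $J_h(0)$ of $\cA_N$ is bounded as $h\to\infty$, so it converges to some $y$. This $y$ is a zero of $\cA_N$ of size $\poly(L)$, and Lemma~\ref{lem:lead}(c) computes it.

We lift $y$ to continuous curves $(x_j(t),a_j(t))\in\cA_j$, $t\ge0$, for $j=N,\dots,0$. We also define functions $\Psi_j$ and numbers $C_j=2^{\poly(L)}$ such that
\begin{equation}\label{eq:inv}
\norm{x_j-\Psi_j}\le C_j,\quad\norm{a_j}\le C_j,\quad\norm{x_j(t)}\le C_j(1+t),\quad\int_0^\infty\norm{a_j-\Psi_j'}\,dt\le C_j .
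\end{equation}
Start with $x_N=y$ and $a_N=\Psi_N=0$. Given level $j+1$, take $S$ and $\delta\le1$ from Lemma~\ref{lem:limit} for $\cA_j$. Choose an integer $S_j=2^{\poly(L)}$ with $S_j\ge S$ and $S_j^\delta\ge2C_{j+1}/\delta$. Put $s=S_j+t$ and $u=\log(s/S_j)$, and define
\begin{equation}\label{eq:lift}
\begin{aligned}
z&=x_{j+1}(u)-a_{j+1}(u), &\eta&=J_1[\psi_j,s](z)-x_{j+1}(u),\\
x_j(t)&=\psi_j(s)+x_{j+1}(u)+\eta,\qquad &a_j(t)&=\psi_j'(s)+(a_{j+1}(u)+\eta)/s,
\end{aligned}
\end{equation}
where the resolvent is that of $\cA_j[\psi_j,s]$. Let $\Psi_j(t)=\psi_j(s)+\Psi_{j+1}(u)$.

By construction, $(x_j,a_j)\in\cA_j$. We have $\norm z\le2C_{j+1}(1+u)\le S_j^\delta e^{\delta u}=s^\delta$, so \eqref{eq:rate} gives $\norm\eta\le s^{-\delta}$. The first three bounds in \eqref{eq:inv} follow. Since $du=dt/s$, the integral is at most $C_{j+1}+1/\delta$. This completes the construction. Write $x,a,\Psi$ for $x_0,a_0,\Psi_0$.

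\begin{lemma}\label{lem:sum}
$\sum_{n\ge0}\norm{T(x(n))-x(n+1)}\le2^{\poly(L)}$.
\end{lemma}

\begin{proof}
Let $t_0=t$ and $t_{j+1}=\log(1+t_j/S_j)$. Let $f$ be a coordinate of $a$ or of $x-\Psi$. By \eqref{eq:lift}, $f$ is a semialgebraic function of $(t_0,\dots,t_{N-1})$ of size $\poly(L)$. So for each real $c$, the set $\{t:f(t)=c\}$ is described by the signs of at most $2^{\poly(L)}$ real polynomials of degree $\poly(L)$ in the $t_j$.

The functions $t_j$ and $1/(S_j+t_j)$ form a Pfaffian chain whose length and degree are bounded in terms of $N$. By Khovanskii's theorem \cite{Khovanskii}, each of our polynomials either vanishes identically in $t$ or has $\poly(L)$ zeros. Thus every level set of $f$ has at most $2^{\poly(L)}$ components. For all but countably many levels, these components are points.

The total variation of a continuous function is the integral over $c$ of its number of preimages. As $|f|\le C_0$, the total variation of $f$ is at most $2^{\poly(L)}$. Finally, $T(x)=x+a$ gives
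\[
T(x(n))-x(n+1)=\int_n^{n+1}(a(n)-a(t))\,dt+\int_n^{n+1}(a-\Psi')\,dt-\bigl[x-\Psi\bigr]_n^{n+1}.
\]
Sum the norms over $n$, and use the variation bounds and \eqref{eq:inv}.
\end{proof}

By \eqref{eq:shadow} and \eqref{eq:inv}, $V_n$ is within $2^{\poly(L)}$ of $\Psi(n)=\sum_j\psi_j(S_j+t_j(n))$. We have $|t_{j+1}-\ell_{j+1}|\le|t_j-\ell_j|+\log S_j$. Also $|u^\alpha-v^\alpha|\le1+|u-v|$ for $u,v\ge0$ and $\alpha\in(0,1]$. So replacing $S_j+t_j$ by $\ell_j$ changes the sum by at most $2^{\poly(L)}$. This proves the inequality of Theorem~\ref{thm:main} with $C=2^{L^{c}}$, for an integer $c$ that depends only on $N$.

\subsubsection*{Computing strategies}

The recursion \eqref{eq:lift} has constant depth. By \eqref{eq:basic}, \eqref{eq:frame} and \eqref{eq:inv}, each of its operations at $t=n$ magnifies small errors by at most $2^{\poly(L)}(n+1)^{O(1)}$. So in time polynomial in $L$ and $\log(n+2)$ we can compute a rational vector $\tilde x(n)$ within $(n+1)^{-2}$ of $x(n)$.

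With $n$ rounds to go in position $k$, let Player I use an optimal mixed action of $A^k(\tilde x(n-1))$, found by linear programming. By induction on $n$, this guarantees at least
\[
\tilde x(n)_k-\norm{\tilde x(0)}-\sum_{i<n}\norm{T(\tilde x(i))-\tilde x(i+1)}\ \ge\ V_n^k-2^{\poly(L)} .
\]
The argument for Player II is the same. After enlarging $C$, Theorem~\ref{thm:main} follows, subject to Proposition~\ref{prop:size}.

\section{Degree and height bounds for profiles}\label{sec:size}

We now prove Proposition~\ref{prop:size}. Let $c_js^{\alpha_j}$ be the term added in iteration $j$ of Algorithm~\ref{alg:profile}, and let $\varphi_j$ be the sum of the first $j$ terms. Put
\[
p_j(s)=(\varphi_j(s),s\varphi_j'(s))=\sum_{l\le j}(c_l,\alpha_lc_l)s^{\alpha_l},\qquad
X=\{(s,x,sa):s\ge1,\ (x,a)\in\cA\}.
\]
For a semialgebraic $Z\subseteq X$, let $Z_s\subseteq\RR^{2N}$ be its fibre over $s$. The \emph{fibre dimension} of $Z$ is the dimension of $Z_s$ for all large $s$, taken to be $-1$ if these fibres are empty. We say that $Z$ \emph{follows} $p_j$ if $\dist(p_j(s),Z_s)=o(s^{\alpha_j})$.

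The set $X$ is closed and has fibre dimension $N$. By Lemma~\ref{lem:step}, it follows every $p_j$. So the proposition is the case $Z=X$ of the next lemma.

\begin{lemma}\label{lem:follow}
Let $-1\le d\le N$. Suppose that $\cA$ and $Z\subseteq X$ have size at most $\Delta$, that $Z$ has fibre dimension at most $d$, and that $Z$ follows $p_j$. Then $\varphi_j$ has size $\poly(\Delta)$, with a bound independent of $j$.
\end{lemma}

The proof is by induction on $d$ and occupies the rest of this section. The case $d=-1$ is vacuous, so let $d\ge0$.

\subsection{An exceptional set of smaller dimension}

Let $\pi\colon\RR^{2N}\to\RR^d$ be a coordinate projection. Let $Z^\pi$ be the set of points near which $Z$ has the form $\{(s,\Phi(s,u))\}$, where $\Phi$ is a $C^1$ map on an open subset of $\RR\times\RR^d$ with $\pi\Phi(s,u)=u$ and all $|\partial\Phi_k/\partial u_l|<2$. By (F1), $Z^\pi$ has size $\poly(\Delta)$.

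Every $d$-dimensional subspace is a graph with slopes at most $1$ over some coordinate subspace; it suffices to choose a largest Pl\"ucker coordinate. By generic smoothness, $Z\setminus\bigcup_\pi Z^\pi$ therefore has fibre dimension less than $d$.

For each coordinate $k$, the image of $Z^\pi$ under $(s,p)\mapsto(s,u,w)=(s,\pi p,p^{(k)})$ has empty interior. So it is covered by the zero sets of its nonzero defining polynomials. Let $\mathcal P^\pi$ be the set of their distinct irreducible factors, over all $k$. Let $\mathcal R^\pi\subseteq\ZZ[s,u]$ consist of:
\begin{itemize}
\item the members of $\mathcal P^\pi$ that do not involve $w$;
\item the leading coefficients, discriminants and pairwise resultants, with respect to $w$, of the other members;
\item all nonzero partial derivatives in $u$, of every order, of the polynomials just listed.
\end{itemize}
All these polynomials are nonzero and have degree and bitsize $\poly(\Delta)$. Let $U^\pi$ be the set of $(s,p)\in Z^\pi$ such that no member of $\mathcal R^\pi$ vanishes at $(s,\pi p)$. Define
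\[
Z'=\Bigl(Z\setminus\bigcup_\pi U^\pi\Bigr)\cup\bigcup_\pi\bigl(\overline{U^\pi}\setminus U^\pi\bigr)\subseteq X .
\]
The set $Z'$ has size $\poly(\Delta)$. Its fibre dimension is less than $d$, because $\pi$ is finite-to-one on $Z^\pi_s$ and the frontier of a semialgebraic set has smaller dimension than the set.

If $Z'$ follows $p_j$, we are done by induction. Otherwise, let $i\le j$ be the least index such that $Z'$ does not follow $p_i$. Then $\varphi_{i-1}$ has size $\poly(\Delta)$, by induction or because it is zero. One application of Lemma~\ref{lem:step} shows that $\varphi_i$ has size $\poly(\Delta)$. It remains to treat the terms $i+1,\dots,j$ together.

\subsection{An analytic chart}

Put $\rho=s^{\alpha_i}$. All statements below are for large $s$. Choose a semialgebraic curve $p(s)\in Z_s$ with $p-p_j=o(s^{\alpha_j})$. Then $p-p_i=o(\rho)$. Since $Z'$ does not follow $p_i$, there is a constant $\kappa>0$ with $\dist(p(s),Z'_s)\ge\kappa\rho$. In particular, $p(s)\in U^\pi_s$ for some fixed $\pi$.

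Consider a segment starting at $\pi p(s)$, of length at most $\kappa\rho/(4N)$, and lift it to $U^\pi_s$ starting at $p(s)$. The lift is $2N$-Lipschitz. Any limit point of a partial lift lies in $\overline{U^\pi}$ but not in $Z'$, and hence in $U^\pi$. So the whole segment lifts. We obtain a $2N$-Lipschitz section $\Phi_s$ of $\pi$, with values in $U^\pi_s$, over the cube of radius $\kappa\rho/(4N)$ about $\pi p(s)$. It is semialgebraic in $(s,u)$, since its graph is the connected component of $p(s)$ in a semialgebraic family.

No member of $\mathcal R^\pi$ vanishes on this cube. Hence coordinate $k$ of $\Phi_s$ is a simple root of one polynomial $P_k\in\mathcal P^\pi$ throughout the cube. Rescale by setting
\[
G_s(Y)=\rho^{-1}\bigl(\Phi_s(\pi p_i(s)+\rho Y)-p_i(s)\bigr).
\]
These maps are uniformly Lipschitz on a fixed real cube about $0$, and $G_s(0)\to0$.

\begin{lemma}\label{lem:holo}
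The maps $G_s$ extend holomorphically to a fixed complex polydisc about $0$, and they are uniformly bounded there.
\end{lemma}

\begin{proof}
For $R\in\mathcal R^\pi$, the expression $R(s,\pi p_i(s)+\rho Y)$ is a finite sum of rational powers of $s$ with coefficients in $\RR[Y]$. Let $H(Y)\neq0$ be the coefficient of the highest power. We claim that $H(0)\ne0$. If $H$ vanished to order $\mu\ge1$ at $0$, some derivative of order $\mu-1$ would have a simple zero there. It would change sign in every neighbourhood of $0$. The corresponding derivative of $R$ would then have a real zero in the cube, which is impossible.

So no member of $\mathcal R^\pi$ vanishes for $Y$ in some fixed complex polydisc, of radius $r_0$ say. The roots of each $P_k$ are holomorphic there, which gives the extension. It is again semialgebraic.

For $0<r<r_0$, let $M_s(r)$ be the maximum of $1$ and of $\norm{G_s}$ on the polydisc of radius $r$. This is semialgebraic in $(s,r)$. Hence $M_s(r)\sim c(r)s^{e(r)}$, and by the Newton polygon $e(r)$ takes only finitely many values. By Hadamard's three circles theorem, $e$ is convex in $\log r$. So $e$ is constant.

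Suppose that $e>0$, and fix $r<r'<r_0$. The maps $G_s/M_s(r)$ are uniformly bounded on the polydisc of radius $r'$, and they tend to zero on a real cube. By Montel's theorem and the identity theorem, they tend to zero uniformly on the polydisc of radius $r$. This contradicts the definition of $M_s(r)$. Hence $e=0$.
\end{proof}

Write $G_s(Y)=\sum_\nu g_\nu(s)Y^\nu$. By Cauchy's estimates, each $g_\nu$ is bounded, and Taylor's formula holds to every order with a remainder uniform in $s$.

\begin{lemma}\label{lem:taylor}
There are an integer $q\le\poly(\Delta)$ and a number field $F$ of degree $\poly(\Delta)$ with the following properties. The profile $\varphi_i$ has exponents in $q^{-1}\ZZ$ and coefficients in $F$. With $\varepsilon=s^{-1/q}$, every $g_\nu$ is a convergent series $\sum_{l\ge0}g_{l,\nu}\varepsilon^l$ over $F$. For $l+|\nu|\le q$, the entries of $g_{l,\nu}$ have height $\poly(\Delta)$.
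\end{lemma}

\begin{proof}
Let $F_0$ and $q_0$ be the coefficient field and the denominator of $\varphi_i$. Coordinate $k$ of $\Phi_s(\pi p_i(s))$ is a simple root of $P_k(s,\pi p_i(s),w)\in F_0[s^{1/q_0}][w]$. Conjugating the coefficients of its Puiseux series over $F_0$ gives other roots. So does multiplying the fractional powers of $s^{1/q_0}$ by compatible roots of unity. Hence its coefficient field has degree at most $\deg P_k$ over $F_0$, and its ramification index over $s^{1/q_0}$ is at most $\deg P_k$.

Combining the $2N$ coordinates gives $F$ and $q$. By implicit differentiation, the entries of every $g_\nu$ are rational functions over $F_0$ of these coordinates and of $s^{1/q_0}$. Thus they lie in $F((\varepsilon))$. Being bounded, they contain no negative powers of $\varepsilon$.

For the heights, fix a coordinate $G$ of $G_s$, viewed as a function of $(\varepsilon,Y)$. Substituting into $P_k$ shows that, for small $\varepsilon>0$, it is a simple root of a polynomial $Q(\theta,\varepsilon,Y,w)$. Here $\theta$ is a generator of $F_0$ of size $\poly(\Delta)$, and $Q$ is an integer polynomial of degree and bitsize $\poly(\Delta)$. A derivative of order $n=l+|\nu|\ge1$ has the form
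\[
\partial_\varepsilon^l\partial_Y^\nu G=\frac{H_{l,\nu}(\theta,\varepsilon,Y,G)}{(\partial_wQ)(\theta,\varepsilon,Y,G)^{2n-1}} .
\]
Each differentiation adds $\poly(\Delta+n)$ to the degree and the bitsize of the numerator. So both are $\poly(\Delta)$ when $n\le q$.

Put $Y=0$, and let $G$ range over all simple real roots of $Q$ in this formula. By (F1), we obtain a subset of the plane of size $\poly(\Delta)$ with finite fibres over $\varepsilon$. Thus the function $\varepsilon\mapsto\partial_\varepsilon^l\partial_Y^\nu G(\varepsilon,0)$ satisfies a nonzero integer polynomial equation of degree and bitsize $\poly(\Delta)$. Its limit at $0$ is an entry of $l!\,\nu!\,g_{l,\nu}$. Lemma~\ref{lem:lead}(a), in the variable $1/\varepsilon$, bounds the height of this limit. Finally, $g_{0,0}=0$.
\end{proof}

\subsection{The recursion for the remaining terms}

Let $M=\lim_{s\to\infty}DG_s(0)$. This is the $2N\times d$ matrix with columns $g_{0,\nu}$, $|\nu|=1$. Every vector $(u,v)$ in its image is a limit of multiples of differences of points of $X_s$. Each $X_s$ is a generator, so $\norm u\le\norm{u-hv}$ for all $h>0$. Taking $h=1/\beta$, we see that the image contains no nonzero vector $(c,\beta c)$ with $\beta>0$. Therefore
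\begin{equation}\label{eq:inj}
c\longmapsto(I-M\pi)(c,\beta c)\quad\text{is injective for every }\beta>0 .
\end{equation}
Put
\[
W=\frac{p_j-p_i}{\rho}=\sum_{i<l\le j}(c_l,\alpha_lc_l)s^{\alpha_l-\alpha_i}.
\]
Since $\Phi_s(\pi p)=p$ and $G_s$ is uniformly Lipschitz,
\begin{equation}\label{eq:fix}
W=G_s(\pi W)+o(s^{\alpha_j-\alpha_i}).
\end{equation}
We expand the right side by Taylor's formula and compare the coefficients of powers of $s$.

First, all the exponents $\alpha_l$ with $l\le j$ lie in $q^{-1}\ZZ$. Otherwise, take the first $l$ for which this fails. A product contributing to $s^{\alpha_l-\alpha_i}$ on the right must contain a term of $W$ of index at least $l$. Any further factor lowers its exponent. So the only contribution is $M\pi(c_l,\alpha_lc_l)$. Now \eqref{eq:inj} gives $c_l=0$, contrary to Lemma~\ref{lem:step}.

We may thus write $W=\sum_{n=1}^{n_0}\omega_n\varepsilon^n$, where $n_0=q(\alpha_i-\alpha_j)<q$. Each $\omega_n$ has the form $(c,\beta_nc)$, possibly with $c=0$, where $\beta_n=\alpha_i-n/q>0$. By \eqref{eq:inj} and Cramer's rule, $I-M\pi$ has a left inverse $\Lambda_n$ on the space of such vectors, with entries in $F$ of height $\poly(\Delta)$. Equation \eqref{eq:fix} becomes
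\begin{equation}\label{eq:rec}
\omega_n=\Lambda_n\cdot[\varepsilon^n]\sum_{l\ge1\text{ or }|\nu|\ge2}g_{l,\nu}\,\varepsilon^l(\pi W)^\nu ,
\end{equation}
where $[\varepsilon^n]$ extracts a coefficient. The right side involves only $\omega_1,\dots,\omega_{n-1}$. Hence all the $\omega_n$ have entries in $F$.

Let $\Xi$ be the list of the entries of all $\Lambda_n$ and of all $g_{l,\nu}$ with $l+|\nu|\le q$. It has $\poly(\Delta)$ members, each of height $\poly(\Delta)$. An entry of the right side of \eqref{eq:rec} is a sum of at most $B=2^{O(q)}$ products. Each product consists of two members of $\Xi$ and $|\nu|$ entries of vectors $\omega_{n'}$ whose indices add up to $n-l$.

We claim that each entry of $\omega_n$ is an integer polynomial in $\Xi$ of degree at most $4n-2$ and $1$-norm at most $B^{2n-1}$. Every term of \eqref{eq:rec} has $2l+|\nu|\ge2$. So, by induction, the degree is at most $2+4(n-l)-2|\nu|\le4n-2$. Likewise each product has norm at most $B^{2(n-l)-|\nu|}\le B^{2n-2}$, which proves the claim.

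By (F3), the entries of all $\omega_n$ have height $\poly(\Delta)$. Together with the bounds on $q$ and $F$, this shows that $\varphi_j$ has size $\poly(\Delta)$. Lemma~\ref{lem:follow}, Proposition~\ref{prop:size} and Theorem~\ref{thm:main} are proved. \qed

\section{Explicit bounds on denominators and degrees}\label{sec:degree}

\subsection{Conjugate solutions}

Let $\LL$ be the field of Hahn series over $\overline\QQ$ in the monomials $s^e=s_0^{e_0}\cdots s_{N-1}^{e_{N-1}}$, $e\in\QQ^N$. The monomials are ordered lexicographically, so every $s_j$ is infinite and exceeds all powers of $s_{j+1}$. In this section, $O$ and $o$ compare leading monomials. The series with real coefficients form a real closed field, to which our semialgebraic statements transfer.

Let $\mathcal H$ be the group of automorphisms of $\LL$ generated by $\mathrm{Gal}(\overline\QQ/\QQ)$, acting on coefficients, and by the twists $s^e\mapsto\chi(e)s^e$, where $\chi$ is a character of $\QQ^N/\ZZ^N$. These automorphisms preserve leading monomials. We write $f^\sigma$ for $\sigma(f)$, and we identify $\psi_j$ with $\psi_j(s_j)\in\LL^N$.

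\begin{proposition}\label{prop:orbit}
Under the stabilizer of $\psi_0,\dots,\psi_{j-1}$ in $\mathcal H$, the orbit of $\psi_j$ has at most $m^{N(8N+2)}$ elements.
\end{proposition}

This implies Theorem~\ref{thm:degree}. Indeed, the orbit of $\psi_0$ then has at most $m^{10N^2}$ elements, and the orbit of the whole tuple has at most $m^{10N^3}$. The Galois group alone produces as many conjugates as the degree of the coefficient field. The twists alone produce $\prod_jq_j$ conjugates, where $q_j$ is the least common denominator of the exponents of $\psi_j$.

To prove the proposition, put $\lambda_l=1/(s_0\cdots s_l)$. Run the recursion \eqref{eq:lift} in the real subfield of $\LL$, with $s=s_l$ at level $l$. At that level, $z$ is $O(s_{l+1})$, or $O(1)$ if $l=N-1$, so \eqref{eq:rate} gives $\eta=O(s_l^{-\delta})$. We obtain vectors $x,a$ with $T(x)=x+a$ and
\begin{equation}\label{eq:formal}
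x=\sum_l\psi_l(s_l)+O(1),\qquad a=\sum_l\lambda_l\,s_l\psi_l'(s_l)+O(\lambda_{N-1}).
\end{equation}
Let $\xi^k,\zeta^k$ be optimal mixed actions in $A^k(x)$. For $\sigma,\tau\in\mathcal H$, define the matrix $P^{\sigma,\tau}$ by
\[
P^{\sigma,\tau}_{kl}=\sum_{u,v}(\xi^k_u)^\sigma(\zeta^k_v)^\tau p^{kl}_{uv}.
\]
Its rows sum to $1$. Write $P$ for the case where $\sigma$ and $\tau$ are the identity. The entries of $P$ are sums of nonnegative terms, so $P^{\sigma,\tau}_{kl}=O(P_{kl})$.

By complementary slackness, $\xi^k$ earns exactly $x_k+a_k$ against every column in the support of $\zeta^k$, and the analogous statement holds for $\zeta^k$. Automorphisms preserve supports and fix the rational data. Thus the pair $((\xi^k)^\sigma,(\zeta^k)^\tau)$ has payoff $(x_k+a_k)^\sigma$ in $A^k(x^\sigma)$ and payoff $(x_k+a_k)^\tau$ in $A^k(x^\tau)$. Subtracting, we get
\begin{equation}\label{eq:bi}
(P^{\sigma,\tau}-I)(x^\sigma-x^\tau)=a^\sigma-a^\tau .
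\end{equation}

We use the matrix-forest theorem \cite{CA} in the following form. For a matrix $P'$ with row sums $1$, the determinant of $\mu I+I-P'$ is a sum over rooted spanning forests. Each forest contributes $\mu^{\#\text{roots}}$ times the product of the entries of $P'$ on its edges. Each entry of $\mu\adj(\mu I+I-P')$ is a partial sum of these terms.

Fix $j$, and put $\lambda=\lambda_j$ and $D=\det(\lambda I+I-P)>0$. Let
\[
E^{\sigma,\tau}(\alpha)=\alpha\lambda I+I-P^{\sigma,\tau}.
\]
By the forest theorem, $\det E^{\sigma,\tau}(\alpha)/D$ is a polynomial in $\alpha$ with $O(1)$ coefficients. Replace each coefficient by its constant term, and call the result $f_{\sigma,\tau}\in\overline\QQ[\alpha]$. It has degree at most $N$.

\begin{lemma}\label{lem:matrix}
\begin{enumerate}[(a)]
\item The matrix $(f_{\sigma,\tau})$ has rank at most $m^N$ over $\overline\QQ(\alpha)$.
\item For rational $\alpha>0$ we have $f_{\sigma,\sigma}(\alpha)\ne0$.
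\item If $\sigma$ and $\tau$ fix $\psi_0,\dots,\psi_{j-1}$, and $\psi_j^\sigma-\psi_j^\tau$ is nonzero with leading exponent $\alpha$, then $f_{\sigma,\tau}(\alpha)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The entries of $(\xi^k)^\sigma$ sum to $1$, so row $k$ of $E^{\sigma,\tau}$ is linear in $(\xi^k)^\sigma$. The determinant is therefore a sum of at most $m^N$ terms, each a function of $\sigma$ times a function of $(\tau,\alpha)$. All larger minors vanish, and they still vanish after taking constant terms.

(b) The determinant is the image under $\sigma$ of $\det(\alpha\lambda I+I-P)$. By positivity of the forest terms, the latter has the same leading monomial as $D$.

(c) Let $d=x^\sigma-x^\tau$. By \eqref{eq:formal}, $d=cs_j^\alpha+o(s_j^\alpha)$ with $c\ne0$, and $a^\sigma-a^\tau=\alpha\lambda d+o(\lambda s_j^\alpha)$. So \eqref{eq:bi} gives $E^{\sigma,\tau}(\alpha)d=o(\lambda s_j^\alpha)$. By the forest theorem, $\adj E^{\sigma,\tau}(\alpha)=O(D/\lambda)$. Multiplying, we find $\det E^{\sigma,\tau}(\alpha)\,d=o(Ds_j^\alpha)$. Hence the determinant is $o(D)$.
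\end{proof}

\subsection{Proof of Proposition~\ref{prop:orbit}}

Let $H_0$ be the stabilizer of $\psi_0,\dots,\psi_{j-1}$. Require in turn that each term of $\psi_j$ be fixed as well, in decreasing order of exponent. Record only the steps at which the group shrinks. This gives subgroups $H_0>H_1>\dots>H_w$, with indices $n_i=[H_{i-1}:H_i]\ge2$ and distinct exponents $\beta_1,\dots,\beta_w$. The orbit has $\prod_in_i$ elements.

Let $r_i$ be the rank over $\overline\QQ(\alpha)$ of $(f_{\sigma,\tau})_{\sigma,\tau\in H_i}$, and let $r_i(\beta)$ be its rank at $\alpha=\beta$. By Lemma~\ref{lem:matrix}(c), the matrix of $H_{i-1}$ is block diagonal at $\beta_i$, with one block for each coset of $H_i$. Up to nonzero scalar factors, the blocks are Galois conjugate, so they have equal rank. They are nonzero by Lemma~\ref{lem:matrix}(b). Hence
\begin{equation}\label{eq:rank}
1\le r_l(\beta_i)\le r_i(\beta_i)\le r_{i-1}/n_i\qquad\text{for }i\le l .
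\end{equation}

The rank at a special value may be smaller than the generic rank, but this cannot happen often. A nonzero minor of order $r_l$ of the matrix of $H_l$ has degree at most $Nr_l$. At $\beta_i$ it vanishes to order at least $r_l-r_l(\beta_i)$. By \eqref{eq:rank}, it follows that
\begin{equation}\label{eq:few}
\text{at most $4N$ indices $i\le l$ satisfy }\ r_{i-1}/n_i\le\tfrac34r_l .
\end{equation}

Consider the intervals $I_i=[\,4r_{i-1}/(3n_i),\ r_{i-1}\,]$. They lie in $[1,m^N]$, by \eqref{eq:rank} and Lemma~\ref{lem:matrix}(a). Suppose a point lies in several of them, and let $l+1$ be the largest index. The point is at most $r_l$, so all the other indices satisfy the inequality in \eqref{eq:few}. Thus no point lies in more than $4N+1$ intervals. Adding their lengths on a logarithmic scale gives
\[
\sum_i\log(3n_i/4)\le(4N+1)\log m^N .
\]
Since $3n/4\ge\sqrt n$ for $n\ge2$, we conclude that $\prod_in_i\le m^{N(8N+2)}$. \qed

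\section{Lower bounds}\label{sec:low}

Hansen et al.\ \cite{HKLMT} construct, for $N\ge4$, rational Shapley games with $N-2$ positions and $m$ actions that have a value of degree $m^{N-3}$. Such a game can be rewritten so that all payments are made on stopping. Each stop can then be replaced by a lottery between two absorbing positions with suitable recurring rewards. The old value becomes an entry of the linear coefficient of $\psi_0$. So the degree in Theorem~\ref{thm:degree} must be allowed to grow exponentially with $N$.

Next, take one position that pays $1$ and is left with probability $2^{-b}$ for an absorbing position that pays $0$. All profiles vanish, while the value tends to $2^b$. So $C$ cannot be polynomial in the input length.

Finally, none of the logarithms in Theorem~\ref{thm:main} can be omitted.

\begin{proposition}
For every $N\ge2$ there is a game with $N$ positions, integer rewards and deterministic transitions in which some position has $n$-round value
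\[
2\ell_1(n)+\dots+2\ell_{N-2}(n)+\ell_{N-1}(n)+O(1).
\]
\end{proposition}

\begin{proof}
Let $\phi(F,D)=\val\left(\begin{smallmatrix}F&0\\-D&1\end{smallmatrix}\right)$. For $F,D\ge0$ this equals $F/(F+D+1)$. Number the positions $0,\dots,N-1$, and let position $0$ be absorbing with reward $-1$. For $k\ge1$, let $T(v)_k=v_k+F_0$, where
\[
F_{k-1}=\phi(1,\,v_k-v_{k-1}),\qquad F_j=\phi(2+F_{j+1},\,v_k-v_j)\quad(0\le j<k-1).
\]
This expression is the value of a finite tree of simultaneous moves with observed outcomes. Each leaf pays an integer plus one coordinate of $v$. The normal form of the tree is therefore a matrix $A^k(v)$ of the required kind.

Evaluate $T$ along the curve $x_0=-t$, $x_k=2\ell_1+\dots+2\ell_{k-1}+\ell_k$. For $j<k$ we have $x_k-x_j=\ell_j+O(\ell_{j+1})$. So the denominator in $F_j$ may be replaced by $1+\ell_j$ at a cost of $O(\ell_{j+1}/\ell_j^2)$. Using $\ell_{j+1}'=\ell_j'/(1+\ell_j)$, we get
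\[
T(x)_k-x_k=x_k'+\sum_{j<k}O\bigl(\ell_j'\,\ell_{j+1}/\ell_j^2\bigr).
\]
The error terms are eventually decreasing and integrable, hence summable over the positive integers. Also $x(n+1)-x(n)-x'(n)=O(n^{-2})$. By \eqref{eq:shadow}, $V_n=x(n)+O(1)$.
\end{proof}

\end{document}
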